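\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\real}{Re}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\Cb}{\bar{\mathbb C}_0}

\title{On Graph-Independent Stabilization of Diffusively Coupled Agents\\ and the Limits of Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barkai, Mirkin, and Zelazo showed that diffusive coupling cannot stabilize agents with common unstable dynamics. We show that a much wider obstruction appears when the same linear time-invariant edge controllers must stabilize all agent and controller states on every connected undirected graph. Consider four or more strictly proper SISO agents with positive high-frequency gains and no real nonnegative zeros. If the sum of their inverse static gains is nonpositive, and so are at least two of its terms, then no such controllers exist, whatever their order. The condition is exact for a dissipative class that includes first-order and damped second-order agents. There, dynamic controllers succeed if and only if strong static coupling does or at most one agent is unstable. For first-order agents, the best guaranteed spectral abscissa is the smaller of a weighted average of the poles and the second largest pole. Examples show that the obstruction can fail with three agents, with periodic controllers, or if unstable cancellations between edge controllers are allowed.

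\medskip
\noindent\emph{Keywords:} Multi-agent systems, diffusive coupling, simultaneous stabilization, fundamental limitations.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a diffusively coupled multi-agent system, each link measures the difference of two outputs, passes it through an edge controller, and applies the result to the two agents with opposite signs \citep{Ar07}. Much of the appeal of this architecture is that the designer need not know the network. The consensus protocol, for instance, brings integrators to agreement on every connected graph \citep{OFM07}.

Stabilization is harder than agreement. \citet{BMZ23} proved that no linear time-invariant (LTI) edge controllers internally stabilize agents with common unstable dynamics. For SISO agents this means a closed right half-plane pole shared by all of them. They concluded that uniformity has to be broken, for example by a leader. For minimum-phase SISO agents on a \emph{known} connected graph nothing more is needed, by standard fixed-mode theory (Appendix~\ref{app:known}). Since their condition does not involve the graph, one may hope for a converse that does not involve it either. Do agents without common unstable dynamics admit edge controllers that work on every connected graph?

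The closest positive answer comes from strong coupling. Under high static gains, heterogeneous agents follow their averaged, or \emph{blended}, dynamics, and stable agents can compensate for unstable ones \citep{KYSKS16,PL17,LS20}. These results assume that the blended dynamics are stable and do not address what dynamic edge controllers can do otherwise. Known negative results for families of graphs concern identical agents under prescribed forms of coupling \citep{Tu09,TBS23}.

The question also belongs to reliable control. For two controllers in parallel, or two control channels, tolerance of a failure is tied to strong stabilizability and parity interlacing \citep{VV85,UO92,Gu94}. Here $\nu$ agents give $\binom\nu2$ channels, and the number of loops to be stabilized grows exponentially in $\nu^2$. Problems of this kind rarely have explicit answers. Already the simultaneous stabilizability of three general plants cannot be decided by finitely many rational operations and sign tests \citep{BG93}.

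\subsection{Motivating example}\label{sec:mot}

Consider the agents
\[
 P_1(s)=\frac1{s+2},\qquad P_2(s)=P_3(s)=\frac1{s-1}
\]
under the control law
\begin{equation}\label{eq:law}
 u_i=-\sum_{j\in\mathcal N_i}k_{ij}(s)\,(y_i-y_j),\qquad k_{ij}=k_{ji},
\end{equation}
where $\mathcal N_i$ is the set of neighbors of agent $i$. The average of the three poles is zero, so the blended dynamics are not stable. Still, take
\[
 k_{12}(s)=k_{13}(s)=\frac{4(s+2)}{s-1},\qquad k_{23}(s)=3.
\]
The closed-loop characteristic polynomials on the four connected graphs are
\[
\begin{array}{ll}
 (s+2)(s^2+10s+1)(s^2+8s+3)&\text{for the triangle},\\
 (s+2)(s^2+10s+1)(s^2+2s+9)&\text{for the path centered at node 1},\\
 (s+2)(s^3+11s^2+23s+1)&\text{for the other two paths}.
\end{array}
\]
All are Hurwitz, so controller dynamics appear to overcome unstable blended dynamics.

Now add a fourth agent, $P_4(s)=1/s$. There is still no common pole, and each of the 38 connected graphs can be stabilized on its own. We shall see that no six LTI edge controllers, of any order, stabilize them all.

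\subsection{Contribution}

For SISO agents, the condition of \citet{BMZ23} says that all the numbers $1/P_i(\lambda)$ vanish at some unstable $\lambda$. Our main result, Theorem~\ref{th:main}, replaces these $\nu$ equalities by three inequalities, at the price of concluding failure on some connected graph rather than on all. It applies to $\nu\ge4$ strictly proper agents with positive high-frequency gains and no zeros on a real ray $[\lambda,\infty)$. If the sum of the numbers $1/P_i(\lambda)$ is nonpositive, and so are two of them, then every choice of LTI edge controllers leaves a closed-loop pole on that ray for some connected graph. Unlike a common pole, this obstruction holds on an open set of agents, and the agents may be arbitrarily different.

For a class of dissipative agents the condition is exact (Theorem~\ref{th:exact}). With four or more agents, all that LTI dynamics add to strong static coupling is the ability to handle \emph{one} unstable agent that outweighs the rest. This gives a converse to the blended-dynamics condition that covers controllers of every order.

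The proof rests on an inertia count along the real axis. Its starting point, Lemma~\ref{lem:index}, adapts classical ideas: parity interlacing \citep{YBL74}, the matrix Cauchy index \citep{BA77}, and the eigenvalue count of \citet{WW71}. The new part is the analysis of what this count implies when it holds on all connected graphs at once.

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:main} proves the main result and discusses delays, sparse networks, and periodic controllers. Section~\ref{sec:diss} gives the matching constructions and explains the role of cancellations. Section~\ref{sec:concl} concludes, and two appendices collect standard material.

\subsubsection*{Notation}

The closed right half-plane is $\Cb$, the vector of ones is $\one$, and $\delta_i$ is the $i$th standard basis vector. The \emph{index} $\ind Q$ of a real symmetric matrix or quadratic form is its number of negative eigenvalues. For forms, $A<B$ means that $B-A$ is positive definite, and $A\le B$ that it is positive semidefinite.

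Graphs are simple and undirected. Unless stated otherwise they have the vertex set $\mathcal V=\{1,\dots,\nu\}$ and are identified with their edge sets. The complete graph is $\K$. The incidence vector of an edge $e=ij$ is $E_e=\delta_i-\delta_j$, with an arbitrary orientation. The matrix with columns $E_e$, $e\in\G$, is $E_\G$.

\section{Problem formulation}\label{sec:setup}

Consider $\nu$ SISO agents with nonzero, strictly proper, real-rational transfer functions $P_i=N_i/M_i$. The polynomials $N_i$ and $M_i$ are coprime and $M_i$ is monic. Put $P=\diag\{P_i\}$ and
\[
 q_i(s)=1/P_i(s).
\]
An \emph{LTI protocol} assigns a proper real-rational edge controller $k_e=N_e/M_e$, again coprime with $M_e$ monic, to each $e\in\K$. The controllers may be unstable, may differ from edge to edge, and may be designed with full knowledge of all agents. They do not depend on which other edges are present.

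On a graph $\G$, only the controllers of its edges take part in the loop. The control law \eqref{eq:law} then reads $u=Ky$, where
\[
 K=-L_\G,\qquad L_\G(s)=\sum_{e\in\G}k_e(s)E_eE_e^\top .
\]
This is the architecture of \citet{BMZ23}, with edge controllers $-k_e$. Give each agent and each edge controller a minimal realization. The loop is well posed, and its characteristic polynomial is
\begin{equation}\label{eq:chi}
 \chi_\G=\det(I+PL_\G)\prod_iM_i\prod_{e\in\G}M_e
        =\det W_\G\,\prod_iN_i\prod_{e\in\G}M_e,
\end{equation}
where
\[
 W_\G(s)=\diag\{q_i(s)\}+L_\G(s).
\]
A protocol \emph{stabilizes} $\G$ if $\chi_\G$ is Hurwitz. It is \emph{universal} if it stabilizes every connected graph. We ask \emph{which groups of agents admit a universal LTI protocol}.

Given a real number $\lambda$, we work under the assumption
\begin{description}
\item[$\mathcal A_1$:] $N_i(s)>0$ for all $s\in[\lambda,\infty)$ and all $i$.
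\end{description}
That is, the agents have positive high-frequency gains and no real zeros at or to the right of $\lambda$. Their orders, poles, and complex zeros are unrestricted. Under $\mathcal A_1$, each $q_i$ is continuous on $[\lambda,\infty)$ and tends to $+\infty$ as $s\to+\infty$.

\begin{remark}\label{rem:def}
\citet{BMZ23} define internal stability as the stability of
\[
 T_4=\begin{bmatrix}I\\K\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}I&P\end{bmatrix}.
\]
We require in addition that the states of the individual edge controllers decay. The two notions differ only if all controllers along some cycle share an unstable pole. We return to this case in \S\ref{sec:canc}.
\end{remark}

\section{The main result}\label{sec:main}

The following theorem is proved in \S\ref{sec:proof}.

\begin{theorem}\label{th:main}
Let $\nu\ge4$ and let $\mathcal A_1$ hold for some $\lambda\in\mathbb R$. Suppose that
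\begin{equation}\label{eq:cond}
 \sum_{i=1}^\nu q_i(\lambda)\le0
 \qquad\text{and}\qquad
 q_i(\lambda)\le0\ \text{ for at least two indices }i .
\end{equation}
Then for every LTI protocol there is a connected graph $\G$ such that $\chi_\G$ has a root in $[\lambda,\infty)$. In particular, if $\lambda\ge0$, then no LTI protocol is universal.
\end{theorem}

The three agents of \S\ref{sec:mot} satisfy $\mathcal A_1$ and \eqref{eq:cond} at $\lambda=0$, where the $q_i$ equal $2,-1,-1$. Hence the requirement $\nu\ge4$ cannot be relaxed. The fourth agent has $q_4(0)=0$, so the theorem applies once it is added.

A simple special case shows how little diversity helps. Call an agent \emph{statically unstable} if it has a pole at the origin or an odd number of positive real poles, counted with multiplicity. Integrators and inverted pendula are examples.

\begin{corollary}\label{cor:leader}
Let $\nu\ge4$, let $\mathcal A_1$ hold for $\lambda=0$, and let agents $2,\dots,\nu$ be statically unstable. A universal LTI protocol can exist only if
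\[
 q_1(0)>\sum_{i=2}^\nu|q_i(0)| .
\]
In particular, none exists if agent $1$ is statically unstable too.
\end{corollary}
\begin{proof}
A statically unstable agent has $M_i(0)\le0$, hence $q_i(0)\le0$. Apply Theorem~\ref{th:main}.
\end{proof}

Thus a stable leader, which removes every common unstable pole, is not enough by itself. It has to outweigh all its followers together.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We use the facts (I1)--(I3) about inertia listed in Appendix~\ref{app:inertia}. The first step shows that, in the absence of closed-loop poles on the ray, the index is an additive function of the edge set.

\begin{lemma}\label{lem:index}
Let $\mathcal A_1$ hold and fix an LTI protocol. There are real numbers $w_e$ and integers $c_e$, $e\in\K$, such that for every graph $\G$ for which $\chi_\G$ has no roots in $[\lambda,\infty)$,
\begin{equation}\label{eq:add}
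 Q_\G:=\diag\{q_i(\lambda)\}+\sum_{e\in\G}w_eE_eE_e^\top
 \ \text{ is nonsingular and }\
 \ind Q_\G=\sum_{e\in\G}c_e .
\end{equation}
\end{lemma}
\begin{proof}
For real $s$, let $\theta_e(s)=1$ if $k_e(s)>0$ and $\theta_e(s)=0$ otherwise. Define
\[
 c_e=\sum_p\bigl(\theta_e(p^+)-\theta_e(p^-)\bigr),
\]
where $p$ runs over the poles of $k_e$ in $(\lambda,\infty)$. This is the Cauchy index of $k_e$ on that interval.

Fix $\G$ as in the statement. Away from the poles of its controllers, $W_\G(s)$ is real, symmetric, and continuous on $[\lambda,\infty)$. It is nonsingular there by \eqref{eq:chi}, so its index is locally constant. The index is zero for large $s$, because $q_i(s)\to+\infty$ and the $k_e$ are proper.

Let $p\ge\lambda$, and let $J$ be the possibly empty set of edges of $\G$ whose controllers have a pole at $p$. The symmetric matrix
\[
 B(s,t)=\begin{bmatrix}\diag\{q_i(t)\}+L_{\G\setminus J}(s)&E_J\\[2pt]E_J^\top&-\diag\{1/k_e(s)\}_{e\in J}\end{bmatrix}
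\]
is continuous near $(p,p)$. For $s\ne p$, the Schur complement of its lower right block is $\diag\{q_i(t)\}+L_\G(s)$. By \eqref{eq:chi},
\[
 \det B(s,s)=\frac{(-1)^{|J|}\chi_\G(s)}{\prod_iN_i(s)\prod_{e\in\G\setminus J}M_e(s)\prod_{e\in J}N_e(s)},
\]
which is nonzero at $s=p$. So $B$ is nonsingular and of constant index near $(p,p)$. By (I3), for all $(s,t)$ near $(p,p)$ with $s\ne p$, the Schur complement is nonsingular and
\begin{equation}\label{eq:const}
 \ind\bigl(\diag\{q_i(t)\}+L_\G(s)\bigr)+\sum_{e\in J}\theta_e(s)=\ind B(p,p).
\end{equation}
For $p>\lambda$, taking $t=s$ gives
\[
 \ind W_\G(p^-)-\ind W_\G(p^+)=\sum_{e\in J}\bigl(\theta_e(p^+)-\theta_e(p^-)\bigr).
\]
Summing these jumps, we get $\ind W_\G(\lambda+\epsilon)=\sum_{e\in\G}c_e$ for small $\epsilon>0$. Now use \eqref{eq:const} with $p=\lambda$ and $s=\lambda+\epsilon$, and move $t$ from $\lambda+\epsilon$ to $\lambda$. This gives \eqref{eq:add} with $w_e=k_e(\lambda+\epsilon)$. There are finitely many graphs, so one $\epsilon$ serves them all.
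\end{proof}

The rest is linear algebra. In the next three lemmas we abbreviate $q_i=q_i(\lambda)$ and $q=(q_1,\dots,q_\nu)^\top$, and assume that
\begin{equation}\label{eq:standing}
 \nu\ge4,\qquad \sum_iq_i\le0,\qquad \text{\eqref{eq:add} holds for every connected }\G .
\end{equation}
The diffusive structure enters through the identity $Q_\G\one=q$, valid for every graph. It gives $\one^\top Q_\G\one\le0$, so by (I1)
\begin{equation}\label{eq:one}
 \ind Q_\G\ge1\quad\text{for every connected }\G .
\end{equation}

\begin{lemma}\label{lem:cut}
Under \eqref{eq:standing}, $\mathcal V$ splits into two nonempty sets $X$ and $X'$ such that $c_e=1$ and $w_e<0$ for every edge between them, and $c_e=0$ for every other edge.
\end{lemma}
\begin{proof}
Compare the connected graphs $\K$ and $\K\setminus\{e\}$. By (I2), $|c_e|\le1$, and $c_e=1$ implies $w_e<0$. Let $\mathcal F=\{e:c_e=1\}$.

The set $\mathcal F$ contains no triangle. Indeed, deleting a triangle from $\K$ leaves a connected graph, since $\nu\ge4$. The deletion would change the index by three, although it changes $Q_\K$ by a matrix of rank at most two.

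By \eqref{eq:one}, the graph $\K\setminus\mathcal F$ is disconnected. All edges between its components lie in $\mathcal F$. Since $\mathcal F$ has no triangle, there are exactly two components, $X$ and $X'$, and no edge inside either of them lies in $\mathcal F$. Finally, adding one edge of $\mathcal F$ to $\K\setminus\mathcal F$ gives a connected graph, so $\sum_{e\notin\mathcal F}c_e\ge0$ by \eqref{eq:one}. All terms of this sum are nonpositive, hence zero.
\end{proof}

\begin{lemma}\label{lem:nozero}
Under \eqref{eq:standing}, $q_j\ne0$ for all $j$.
\end{lemma}
\begin{proof}
Suppose that $q_j=0$, with $j\in X$, and pick $l\in X'$. For every graph we have $\delta_j^\top Q_\G\one=0$ and $\one^\top Q_\G\one\le0$. Apply (I1) to the span of $\one$ and $\delta_j$. It shows that a connected graph of index one must satisfy
\[
 (Q_\G)_{jj}=\sum_{i:\,ij\in\G}w_{ij}>0 .
\]
Take a Hamiltonian path that visits all of $X$, crosses along $jl$, and then visits all of $X'$. It has index one by Lemma~\ref{lem:cut}. Since $w_{jl}<0$, the vertex $j$ must have a second neighbor $i\in X$ on this path, and
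\[
 w_{ij}>w_{ij}+w_{jl}>0 .
\]

Let $\mathcal H$ be the complete graph on $\mathcal V\setminus\{j\}$ with the edge $il$ deleted. It is connected, because $\nu-1\ge3$. So the graphs
\[
 \G_1=\mathcal H\cup\{ij\}\qquad\text{and}\qquad\G_2=\mathcal H\cup\{ij,jl,il\}
\]
are connected, and their indices differ by $c_{jl}+c_{il}=2$. Both $Q_{\G_1}$ and $Q_{\G_2}$ have a positive $(j,j)$ entry. By (I3), taking the Schur complement of this entry preserves their indices. Since $q_j=0$, the two complements differ by the form
\[
 \Bigl(w_{il}+\frac{w_{ij}w_{jl}}{w_{ij}+w_{jl}}\Bigr)(x_i-x_l)^2,
\]
which has rank at most one. This contradicts (I2).
\end{proof}

\begin{lemma}\label{lem:bal}
Under \eqref{eq:standing}, if $\sum_iq_i=0$, then exactly one $q_i$ is negative and all the others are positive.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nozero}, all $q_i$ are nonzero. Since $\one^\top Q_\K\one=0$, the matrix $Q_\K$ is not negative definite, so $|X||X'|=\ind Q_\K\le\nu-1$. Thus one of the two sets is a singleton, say $X=\{1\}$. Put $\kappa_j=-w_{1j}>0$ for $j\ge2$, and call the edges not incident to vertex $1$ \emph{inner}.

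\emph{Step 1: restriction to a subspace.} Let
\[
 \mathcal S=\{x\in\mathbb R^\nu: x_1=0,\ q^\top x=0\},\qquad\dim\mathcal S=\nu-2 .
\]
Then $\mathbb R^\nu=\operatorname{span}\{\one,\delta_1\}\oplus\mathcal S$. For any graph, the block of the form $Q_\G$ on the first summand is
\[
 \begin{bmatrix}0&q_1\\q_1&*\end{bmatrix}.
\]
It is nonsingular, it has index one, and the $(2,2)$ entry of its inverse is zero. Because $\one^\top Q_\G x=0$ on $\mathcal S$, its Schur complement is simply the restriction of $Q_\G$ to $\mathcal S$. Hence, whenever $Q_\G$ is nonsingular, this restriction is nonsingular and has index $\ind Q_\G-1$.

Apply this to the empty graph. The form $D(x)=\sum_iq_ix_i^2$ is nonsingular on $\mathcal S$, and the lemma will follow if we show that $D>0$ there. From now on all forms are considered on $\mathcal S$.

\emph{Step 2: comparison of sparse and dense graphs.} For an inner edge $e=ij$, and for a tree $\T$ spanning $\{2,\dots,\nu\}$, define
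\[
 R_e(x)=\max\{w_e,0\}(x_i-x_j)^2,\qquad
 A_\T=D+\sum_{e\in\T}R_e,\qquad
 A=D+\sum_{e\text{ inner}}R_e .
\]
For $j\ge2$, the connected graph $\T\cup\{1j\}$ has index one, so its form is positive definite on $\mathcal S$. Replacing negative inner weights by zero can only increase this form. Therefore
\begin{equation}\label{eq:a}
 \kappa_jx_j^2<A_\T(x)\le A(x)\qquad\text{for all }0\ne x\in\mathcal S .
\end{equation}
Next, take the graph consisting of all edges at vertex $1$ and all inner edges with $w_e>0$. It is connected and has index $\nu-1$, so its form is negative definite on $\mathcal S$. That is,
\begin{equation}\label{eq:b}
 A(x)<\sum_{j\ge2}\kappa_jx_j^2\qquad\text{for all }0\ne x\in\mathcal S .
\end{equation}

Choose a basis $x^{1},\dots,x^{\nu-2}$ of $\mathcal S$ that is orthonormal for $A_\T$ and orthogonal for $A$. By \eqref{eq:a}, the functional $x\mapsto\sqrt{\kappa_j}\,x_j$ has norm less than one with respect to $A_\T$. So $\sum_r\kappa_j(x_j^r)^2<1$ for each $j\ge2$, and \eqref{eq:b} gives
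\[
 \sum_{r=1}^{\nu-2}A(x^r)<\nu-1 .
\]
Each of the $\nu-2$ terms is at least one, hence each is less than two. We conclude that
\begin{equation}\label{eq:c}
 A<2A_\T\qquad\text{for every tree $\T$ spanning }\{2,\dots,\nu\}.
\end{equation}

\emph{Step 3: the case $\nu\ge5$.} A complete graph on four or more vertices has two edge-disjoint spanning trees $\T$ and $\T'$, namely a Hamiltonian path and a spanning tree of its complement. By \eqref{eq:c},
\[
 A<A_\T+A_{\T'}\le A+D,
\]
so $D>0$.

\emph{Step 4: the case $\nu=4$.} Now $\mathcal S$ is a plane and the inner edges form a triangle. So \eqref{eq:c} says that $R_e<A/2$ for each inner edge. Let $\xi,\zeta$ be a basis that is orthonormal for $A$ and orthogonal for $D$. If the nonsingular form $D$ is not positive definite, we may assume that
\[
 D(\xi)=-\eta<0,\qquad D(\zeta)=1-\rho .
\]
Then $\sum_eR_e(\xi)=1+\eta$ and $\sum_eR_e(\zeta)=\rho\ge0$. Each $R_e$ has rank at most one, so $R_e<A/2$ implies $R_e(\xi)+R_e(\zeta)<1/2$. As there are three inner edges, it follows that
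\begin{equation}\label{eq:small}
 \eta+\rho<1/2\qquad\text{and}\qquad R_e(\xi)>\eta\ \text{ for each inner }e .
\end{equation}

Fix $j\in\{2,3,4\}$ and let $e=il$ be the opposite inner edge. The vector $z=\delta_i/q_i-\delta_l/q_l$ lies in $\mathcal S$, and the bilinear form of $D$ satisfies $D(z,x)=x_i-x_l$. Writing $z=\alpha\xi+\beta\zeta$, we get
\[
 -\eta\alpha=\xi_i-\xi_l,\qquad(1-\rho)\beta=\zeta_i-\zeta_l .
\]
By \eqref{eq:small}, $w_e>0$, $\alpha\ne0$, and
\[
 \frac{\beta^2}{\alpha^2}=\frac{\eta^2R_e(\zeta)}{(1-\rho)^2R_e(\xi)}\le4\eta R_e(\zeta).
\]
Since $z_j=0$, we have $\xi_j=-(\beta/\alpha)\zeta_j$. Also $\kappa_j\zeta_j^2<1$ by \eqref{eq:a}. Hence $\kappa_j\xi_j^2\le4\eta R_e(\zeta)$. Summing over $j$ and using \eqref{eq:b},
\[
 1=A(\xi)<4\eta\rho\le(\eta+\rho)^2<1/4 .
\]
This contradiction shows that $D>0$.
\end{proof}

We can now finish the proof of the theorem. Suppose that some protocol leaves no root of $\chi_\G$ in $[\lambda,\infty)$ for any connected $\G$. The set of points of $[\lambda,\infty)$ at which \eqref{eq:cond} holds is nonempty, closed, and bounded. Replace $\lambda$ by its largest element, which preserves all hypotheses. Then either some $q_j(\lambda)=0$ or $\sum_iq_i(\lambda)=0$, since otherwise \eqref{eq:cond} would persist to the right of $\lambda$. Lemma~\ref{lem:index} gives \eqref{eq:standing}. The first alternative contradicts Lemma~\ref{lem:nozero}. In the second, Lemma~\ref{lem:bal} allows only one nonpositive $q_i(\lambda)$, contrary to \eqref{eq:cond}. \qed

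\subsection{Generalizations}\label{sec:gen}

We give two directions in which the obstruction extends and one in which it does not.

\subsubsection{Delays}

Multiply each $N_i$ and each $N_e$ by its own factor $\mathrm e^{-\tau s}$, $\tau\ge0$. Then \eqref{eq:chi} is the characteristic quasi-polynomial of the delayed loop. On $[\lambda,\infty)$ the functions $q_i$ are still continuous and tend to $+\infty$. The $k_e$ still have finitely many poles and are bounded at $+\infty$. The proof of Theorem~\ref{th:main} therefore applies unchanged, with \eqref{eq:cond} evaluated for the delayed agents.

\subsubsection{Sparse networks}

Suppose that only the links of a connected graph $\G_0$ are available. Call a protocol \emph{tolerant} on $\G_0$ if it stabilizes every connected spanning subgraph of $\G_0$. On a ring this just means stability with at most one failed link. Recall that a \emph{bridge} is an edge whose removal disconnects the graph.

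\begin{proposition}\label{pr:bridge}
Let $\G_0$ be connected.
\begin{itemize}
\item[i)] Suppose that, for some $\lambda\ge0$, $\mathcal A_1$ holds and $q_i(\lambda)\le0$ for all $i$. If $\G_0$ has no bridge, then no LTI protocol is tolerant on it.
\item[ii)] Let $P_i=b_i/(s-a_i)$ with $b_i>0$. Suppose that $\G_0$ has a bridge, and that the averages of the $a_i$ over its two sides, with weights proportional to $1/b_i$, are different. Then some LTI protocol is tolerant on $\G_0$.
\end{itemize}
\end{proposition}
\begin{proof}
i) A tolerant protocol gives \eqref{eq:add} for all connected spanning subgraphs. Every $\G_0\setminus\{e\}$ is among them. So by (I2), $c_e\le1$ on $\G_0$, with equality only if $w_e<0$. Take a spanning tree $\T\subset\G_0$, and let $r$ of its edges have $c_e=1$. Deleting these edges leaves $r+1$ components. The form $Q_\T$ is nonpositive on the vectors that are constant on each component. By (I1), $\ind Q_\T\ge r+1>\sum_{e\in\T}c_e$, a contradiction.

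ii) Let $X$ and $X'$ be the sides of the bridge, and put a static gain $\kappa$ on every other edge. Each connected spanning subgraph consists of the bridge and connected graphs on $X$ and $X'$. Let $L$ be its Laplacian with the bridge omitted. The gain enters the closed-loop state matrix only through $-\kappa\diag\{b_i\}L$. The matrix $\diag\{b_i\}L$ is diagonalizable, with $\nu-2$ positive eigenvalues and a double zero eigenvalue. The spectral projector onto its kernel takes the weighted average on each side.

Hence, as $\kappa\to\infty$, the real parts of $\nu-2$ closed-loop eigenvalues tend to $-\infty$. The others converge to the eigenvalues of the projected system. That system consists of the two first-order agents $1/\sum_{i\in X}q_i$ and $1/\sum_{i\in X'}q_i$, joined by the bridge, and is the same for all subgraphs. The poles of these agents are the two averages. As they differ, the pair is controllable and observable from the bridge. Choose a bridge controller that stabilizes it, and then take $\kappa$ large.
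\end{proof}

So, for generic unstable first-order agents with positive gains, a network can be made to survive all failures that leave it connected if and only if some single failure disconnects it.

\subsubsection{Time-varying controllers}

For finite-dimensional agents, the obstruction of \citet{BMZ23} extends to time-varying controllers. Ours does not. Periodic control is known to help in simultaneous stabilization \citep{KPT85}, and here a simple diffusive law suffices.

\begin{proposition}\label{pr:per}
Let $P_i=b_i/(s-a_i)$ with $b_i>0$, and let the $a_i$ not all be equal. There is a linear periodic edge controller, the same on all edges, that exponentially stabilizes the agents on every connected graph.
\end{proposition}
\begin{proof}
Write $\tilde y_e=E_e^\top y$ and $u=\sum_{e\in\G}E_e\tilde u_e$. For $n=0,1,\dots$ and a small $h>0$, let
\[
 \tilde u_e(t)=
 \begin{cases}
  -h^{-2}\bigl(\tilde y_e(t)+\gamma_n\tilde y_e(n)\bigr),&n\le t<n+h,\\
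  0,&n+h\le t<n+1,
 \end{cases}
\]
where $\gamma_n=0$ for even $n$ and $\gamma_n=\gamma$ for odd $n$. Put $\Lambda=\diag\{a_i\}$, $\hat L=\diag\{b_i\}E_\G E_\G^\top$, and $\Pi=\one\pi^\top$, where $\pi_i=b_i^{-1}/\sum_jb_j^{-1}$. On a connected graph, $\mathrm e^{-t\hat L}$ is bounded for $t\ge0$ and tends to $\Pi$.

On $[n,n+h)$, the vector $z=y+\gamma_ny(n)$ satisfies $\dot z=-h^{-2}\hat Lz+\Lambda y$. Variation of constants and Gr\"onwall's inequality give
\[
 z(n+h)=\mathrm e^{-\hat L/h}z(n)+O(h)\|y(n)\| .
\]
As $h\to0$, the transition matrix from $y(0)$ to $y(2)$ therefore tends to
\[
 \mathrm e^{\Lambda}\bigl((1+\gamma)\Pi-\gamma I\bigr)\mathrm e^{\Lambda}\Pi .
\]
This matrix has rank at most one and trace $(1+\gamma)\mu_1^2-\gamma\mu_2$, where $\mu_r=\sum_i\pi_i\mathrm e^{ra_i}$. The $a_i$ are not all equal, so $\mu_2>\mu_1^2$. The choice $\gamma=\mu_1^2/(\mu_2-\mu_1^2)$ makes the limit nilpotent. For small $h$, the transition matrix then has spectral radius less than one on each of the finitely many connected graphs. The controller states are samples of $\tilde y_e$, so they decay too.
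\end{proof}

\section{Dissipative agents}\label{sec:diss}

Theorem~\ref{th:main} uses only the real axis. We now show that nothing is lost by this if the agents can become unstable only through their static behavior. Specifically, assume that
\begin{description}
\item[$\mathcal A_2$:] $q_i(s)=q_i(0)+sF_i(s)$ for all $i$, where $F_i$ has no poles in $\Cb$ and $\real F_i(s)>0$ there.
\end{description}
Examples are first-order agents $b_i/(s-a_i)$ with $b_i>0$, and mechanical agents $1/(m_is^2+d_is+g_i)$ with $m_i,d_i>0$ and a stiffness $g_i$ of either sign. The next result is proved in \S\ref{sec:pfexact}.

\begin{theorem}\label{th:exact}
Let $\nu\ge4$ and let $\mathcal A_2$ hold. A universal LTI protocol exists if and only if
\begin{itemize}
\item[a)] $\sum_iq_i(0)>0$, or
\item[b)] at most one agent has a pole in $\Cb$.
\end{itemize}
In case a), any sufficiently large common static gain is universal. In case b), number the agents so that $P_2,\dots,P_\nu$ are stable. Then, for any $\kappa>|q_1(0)|$, a universal protocol is
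\begin{equation}\label{eq:star}
 k_{1j}=\frac{\kappa}{1-\kappa P_j}\quad(j\ge2),\qquad k_{ij}=0\quad(i,j\ge2).
\end{equation}
\end{theorem}

Case a) says that the blended agent $1/\sum_iq_i$ is stable, and its sufficiency is the strong-coupling mechanism cited in Section~\ref{sec:intro}. The controller \eqref{eq:star} uses the familiar internal-model structure. It subtracts the response of the stable neighbor, so that each link acts on agent $1$ as an absolute feedback with gain $\kappa$.

For first-order agents we obtain the exact value of the underlying minimax problem.

\begin{corollary}\label{cor:rate}
Let $\nu\ge4$ and $P_i=b_i/(s-a_i)$, with $b_i>0$ and $a_1\ge a_2\ge\dots\ge a_\nu$. Then
\[
 \inf_{\text{\rm LTI protocols}}\ \max_{\G\ \text{\rm connected}}\ \max\{\real s:\chi_\G(s)=0\}
 =\min\{\bar a,a_2\},
 \qquad \bar a=\frac{\sum_ia_i/b_i}{\sum_i1/b_i}.
\]
\end{corollary}
\begin{proof}
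Both $\mathcal A_1$ and \eqref{eq:cond} hold at $\lambda=\min\{\bar a,a_2\}$, so Theorem~\ref{th:main} gives the lower bound. For $\sigma>\lambda$, the shifted agents $P_i(s+\sigma)$ satisfy a) or b). Take a universal protocol for them and replace $s$ by $s-\sigma$ in it. For the original agents, all closed-loop poles then have real part less than $\sigma$.
\end{proof}

By contrast, on a known connected graph the infimum is $-\infty$ as soon as two of the $a_i$ differ. This follows from Lemma~\ref{lem:known} by the same shift.

\subsection{Universal protocols and unstable cancellations}\label{sec:canc}

\citet{BMZ23} trace their obstruction to cancellations between the agents and the controller, which arise because $E_\G^\top\one=0$. On a graph with cycles, $E_\G$ has a kernel as well, and edge controllers can cancel one another. If only $T_4$ is required to be stable, such a cancellation is the only way around Theorem~\ref{th:main}.

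\begin{proposition}\label{pr:canc}
Let the hypotheses of Theorem~\ref{th:main} hold with $\lambda\ge0$. If an LTI protocol makes $T_4$ stable on every connected graph, then all edge controllers along some cycle have a common pole in $[\lambda,\infty)$.
\end{proposition}
\begin{proof}
Take a connected $\G$ such that $\chi_\G$ has a root $p\ge\lambda$. The loop formed by minimal realizations of $P$ and $K$ is stable if and only if $T_4$ is \citep[Sec.~5.3]{ZDG96}. So $p$ is an unobservable or uncontrollable mode of the edge-by-edge realization of $K$.

In the first case, let $(x_e)_{e\in\G}$ be an unobservable eigenvector, and let $C_e$ be the output matrix of the controller on $e$. Then $\sum_eE_eC_ex_e=0$. If $x_e\ne0$, then $p$ is a pole of $k_e$ and $C_ex_e\ne0$, by minimality. The incidence vectors of these edges are thus linearly dependent, so the edges contain a cycle. The uncontrollable case is dual.
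\end{proof}

In particular, an arbitrarily small mismatch between the controller poles destroys the stability of $T_4$ on some connected graph. With exact matching, however, the escape is real.

\begin{example}\label{ex:hidden}
For any $\nu\ge2$, let
\[
 P_1=\frac bs,\qquad P_2=\dots=P_\nu=\frac1{s-1},\qquad k_e=\frac{\kappa(s-\epsilon)}{s-1}\ \text{ for all }e .
\]
All agents are unstable, and they satisfy $\mathcal A_2$ for $b>0$. Given a connected $\G$, delete the first row and column of $E_\G E_\G^\top$. Let $\ell_r>0$ be the eigenvalues of the resulting matrix and $v_r$ its orthonormal eigenvectors. Eliminating agents $2,\dots,\nu$ from $W_\G$ by a Schur complement gives $\chi_\G=(s-1)^{|\G|-\nu+1}\phi_\G$, where
\[
 \phi_\G=\Bigl(s+b\sum_r(\one^\top v_r)^2\,\frac{\kappa\ell_r(s-\epsilon)(s-1)}{p_r(s)}\Bigr)\prod_rp_r(s),
 \qquad p_r=(s-1)^2+\kappa\ell_r(s-\epsilon).
\]
Choose $\kappa$ and then $\epsilon$ so that $\kappa\ell_r>2$ and $0<\epsilon\kappa\ell_r<1$ for all $r$ and all connected graphs. Every $p_r$ is then Hurwitz, and the sum over $r$ is positive at $s=0$. So the simple root that $\phi_\G$ has at the origin for $b=0$ moves left as $b$ increases. Hence all $\phi_\G$ are Hurwitz for small $b>0$.

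The controller $K$ has McMillan degree $\nu-1$, so $\phi_\G$ is the characteristic polynomial of the minimal loop. Thus $T_4$ is stable on every connected graph. The protocol also stabilizes every spanning tree in our stronger sense. But each independent cycle carries a hidden mode $\mathrm e^{t}$, a growing circulation of edge signals whose net effect on every agent is zero.
\end{example}

\subsection{Proof of Theorem~\ref{th:exact}}\label{sec:pfexact}

Under $\mathcal A_2$, no $N_i$ has a root in $\Cb$ and $q_i(s)\to+\infty$ as $s\to+\infty$. So $\mathcal A_1$ holds for $\lambda=0$. Moreover, an agent is stable if and only if $q_i(0)>0$. Indeed, if $q_i(0)\le0$, then $q_i$ has a root in $[0,\infty)$. If $q_i(0)>0$, then $\real(q_i(s)/s)>0$ on $\Cb\setminus\{0\}$, so $q_i$ has no root in $\Cb$. Consequently, if a) and b) both fail, then \eqref{eq:cond} holds at $\lambda=0$. Necessity now follows from Theorem~\ref{th:main}.

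Assume a) and let $k_e=\kappa$ for all $e$. On a connected graph, the kernel of $E_\G E_\G^\top$ is spanned by $\one$, and $\diag\{q_i(0)\}$ is positive on it. So, for large $\kappa$, the matrix $W_\G(0)$ is positive definite for all connected $\G$. For $s\in\Cb\setminus\{0\}$ and $0\ne x\in\mathbb C^\nu$,
\[
 \real\frac{x^*W_\G(s)x}{s}=x^*W_\G(0)x\,\real\frac1s+\sum_i|x_i|^2\real F_i(s)>0 .
\]
Thus $W_\G$ is nonsingular throughout $\Cb$, and $\chi_\G$ is Hurwitz by \eqref{eq:chi}.

Assume b) and use \eqref{eq:star}. The monic denominator of $k_{1j}$ is $M_j-\kappa N_j$, and
\[
 q_j+k_{1j}=\frac{M_j^2}{N_j(M_j-\kappa N_j)},\qquad
 \frac{q_jk_{1j}}{q_j+k_{1j}}=\kappa .
\]
Eliminating agents $2,\dots,\nu$ from $W_\G$ and using \eqref{eq:chi}, we get
\[
 \chi_\G=\bigl(M_1+\kappa|\mathcal N_1|N_1\bigr)\prod_{j\ge2}M_j\prod_{j\in\mathcal N_1}M_j .
\]
On a connected graph $|\mathcal N_1|\ge1$. So the function $q_1+\kappa|\mathcal N_1|$ has the form in $\mathcal A_2$ and is positive at the origin. By the first paragraph, its numerator $M_1+\kappa|\mathcal N_1|N_1$ is Hurwitz. The remaining factors are Hurwitz by assumption. \qed

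\section{Concluding remarks}\label{sec:concl}

The absence of common unstable dynamics does not guarantee a diffusive LTI design that is independent of the graph. For four or more dissipative SISO agents, such a design exists exactly when the blended agent is stable or at most one agent is unstable. When both conditions fail, the designer has to give something up, for example by using information about the network or by letting the controllers vary in time.

The proof relies on the symmetry of $W_\G$, so it does not cover directed coupling or general MIMO controllers. Outside $\mathcal A_2$ we have obtained only a necessary condition. We also have no exact criterion for three agents, where the example of \S\ref{sec:mot} shows that the answer is different.

\appendix

\section{Inertia of symmetric matrices}\label{app:inertia}

The following facts about real symmetric matrices are used in the paper.
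\begin{itemize}
\item[(I1)] If $Q$ is nonsingular and $x^\top Qx\le0$ on a subspace of dimension $r$, then $\ind Q\ge r$.
\item[(I2)] $|\ind Q-\ind Q'|\le\rank(Q-Q')$. If $Q\le Q'$, then $\ind Q'\le\ind Q$.
\item[(I3)] Let $Q_{11}$ be a nonsingular principal block of $Q$, with Schur complement $S=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$. Then $\det Q=\det Q_{11}\det S$ and $\ind Q=\ind Q_{11}+\ind S$.
\end{itemize}
For (I1), the subspace meets the positive spectral subspace of $Q$ only at the origin. For (I2), restrict either form to the negative spectral subspace of the other, intersected with $\ker(Q-Q')$ for the first claim. Fact (I3) is the inertia formula of \citet{Ha68}.

\section{Stabilization on a known graph}\label{app:known}

For comparison, we record a routine consequence of the theorem of \citet{WD73}. That theorem states that a finite-dimensional LTI system is stabilizable by decentralized dynamic LTI feedback if and only if no point of $\Cb$ is a closed-loop eigenvalue for all static decentralized gains.

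\begin{lemma}\label{lem:known}
If the agents have no zeros in $\Cb$ and no pole in $\Cb$ common to all of them, then each connected graph is stabilized by some LTI protocol.
\end{lemma}
\begin{proof}
Set the controllers outside a spanning tree $\T$ to zero. Suppose that $s\in\Cb$ is a root of $\chi_\T$ for all static gains $k_e$. Then $\det W_\T(s)$ vanishes as a polynomial in these gains. By the all-minors matrix-tree theorem \citep{Ch82}, the coefficient of $\prod_{e\in\mathcal F}k_e$, for $\mathcal F\subset\T$, is the product of $\sum_{i\in X}q_i(s)$ over the components $X$ of the spanning forest $\mathcal F$.

Taking $\mathcal F=\T$ shows that the sum over $\mathcal V$ is zero. Taking $\mathcal F=\T\setminus\{e\}$ then shows that the sums over both sides of every edge are zero. Each $q_i(s)$ equals the total sum minus the sums over the branches at $i$, so it vanishes. Thus $s$ is a common pole, a contradiction.
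\end{proof}

\end{document}
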